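# A short proof of the 2(1+ε)-approximation for metric facility location with subadditive costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabor and van Ommeren obtained a $2(1+\varepsilon)$-approximation algorithm for metric facility location with non-decreasing subadditive facility costs. We give a short, self-contained proof of their theorem, which needs no intermediate optimization problem and no linear program. We assume that the data are rational and that the cost functions can be evaluated in polynomial time. Under the same assumptions, one further lemma improves the guarantee to 2.

*MSC:* 68W25; 90B80

*Keywords:* Facility location; Subadditive costs; Greedy algorithms; Approximation guarantees

## 1. Introduction

A facility location problem asks where to provide a service, given the cost of providing it at each location and the cost of transporting it to each demand point. We consider the case in which transportation costs are metric and the cost of a facility is a non-decreasing subadditive function of the demand it serves. Such costs arise when customers can share inventory or servers [2]. By a $\rho$-approximation algorithm we mean a polynomial time algorithm whose solution costs at most $\rho$ times the optimum.

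For the uncapacitated problem, the greedy algorithm of Jain, Mahdian and Saberi [4] (see also [3]) pays at most the facility cost plus twice the transportation cost of any solution. Mahdian, Ye and Zhang [6] carried this over to linear facility costs by adding the slopes to the distances, and deduced a 2-approximation for soft capacities. Magnanti and Stratila [5] treated concave costs by approximating them with polynomially many lines.

For subadditive costs, Gabor and van Ommeren [2, Theorem 13] proved the guarantee $2(1+\varepsilon)$. They assume that each cost function is left continuous and constant on some interval $(0,s]$. Their proof builds a doubly indexed family of capacities from iterated generalized inverses of the cost functions. It then passes through the soft capacitated, linear cost and uncapacitated problems, and finally rests on the factor-revealing linear program of [3]. They reach the guarantee 2 under additional conditions on the jumps and the growth of the costs [2, Section 3.2].

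The shortest route that we can assemble from the literature replaces these capacities by a geometric grid of demands. Such grids are known from buy-at-bulk network design; see Zhao and Xiao [7, Lemma 9], who adapt a 2009 construction of Hajiaghayi et al. This route still needs the reduction to the uncapacitated problem and the analysis of the greedy algorithm, extended to general demands.

Here we prove the whole statement directly. We keep the grid and the greedy algorithm, applied to lines as in [6], and describe each demand point by a single *price*. The peak prices pay for the solution, and one symmetric sum over pairs of demand points bounds them in terms of the original subadditive costs. The inequalities in this sum are those of [3,4]; see also the account of the greedy algorithm in [1]. Writing them for prices and summing symmetrically removes the separate bids for connected and unconnected points, the sums over initial segments of sorted points, the linear program, and the passage from unit to general demands. Continuity, an initial flat step and inverse functions play no role. No cited result is used in the proofs.

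Section 2 states the problem. Section 3 analyses the algorithm, and Section 3.1 completes the proof of the theorem of [2]. Section 3.2, which that proof does not need, removes the $\varepsilon$ without the additional conditions of [2]. We have not found this strengthening in the literature. Section 4 contains a closing remark on the factor 2.

## 2. Facility location with subadditive costs

Let $D$ be a set of $n\ge 1$ demand points with rational demands $r_j>0$, and let $F$ be a finite nonempty set of locations. Write $r(S)=\sum_{j\in S}r_j$ for $S\subseteq D$. Sending one unit from $i\in F$ to $j\in D$ costs $c_{ij}$, where $c$ is a rational metric. Serving a total demand $x$ at location $i$ costs $v_i(x)$. The function $v_i:\mathbb R_{\ge0}\to\mathbb Q_{\ge0}$ is non-decreasing and satisfies

$$v_i(x+y)\le v_i(x)+v_i(y)\qquad(x,y\ge0).$$

An unused location costs nothing, so we set $v_i(0)=0$, which preserves both properties. Points with zero demand are left out, since they can join any open facility for free.

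A solution $\mathcal S=(S_i)_{i\in F}$ is a partition of $D$ into possibly empty sets. We wish to minimize the sum of

$$cost_f(\mathcal S)=\sum_{i\in F}v_i(r(S_i))\qquad\text{and}\qquad cost_c(\mathcal S)=\sum_{i\in F}\sum_{j\in S_i}r_jc_{ij}.$$

**Remark 1.** Throughout, we assume that the $v_i$ can be evaluated at rational points in polynomial time. The $2(1+\varepsilon)$-approximation algorithm of [2] has to evaluate both these functions and their generalized inverses.

## 3. Approximation algorithms

Our two algorithms differ only in the linear upper bounds that they use for the $v_i$.

**Definition 2.** A *tariff* $a$ consists of a location $i$ and rationals $f_a,b_a\ge0$ such that $v_i(x)\le f_a+b_ax$ for all $x\ge0$. A finite set $T$ of tariffs is a *$\kappa$-cover* if, for every $i\in F$ and every nonempty $S\subseteq D$, some $a\in T$ at location $i$ satisfies

$$f_a+b_a\,r(S)\le\kappa\,v_i(r(S)).$$

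Let $T$ be a $\kappa$-cover. For a tariff $a$ at location $i$, put $e_{aj}=b_a+c_{ij}$. The algorithm keeps a clock $t$ and a set $A\subseteq T$ of bought tariffs. These determine the *price* of each demand point $j$ and the *saving* offered by each tariff $a$:

$$p_j=\min\Big\{t,\ \min_{a\in A}e_{aj}\Big\},\qquad s_a=\sum_{j\in D}r_j\max\{0,\,p_j-e_{aj}\}.$$

A minimum over the empty set is $\infty$.

**Algorithm.** Start with $t=0$ and $A=\emptyset$. If some $a\notin A$ has $s_a=f_a$, add one such $a$ to $A$ and update the prices. Otherwise let $t$ grow continuously. Continue until $t\ge\min_{a\in A}e_{aj}$ for all $j$. Each $j$ then chooses an $a\in A$ minimizing $e_{aj}$ and is assigned to its location.

While $A$ is empty the savings grow without bound, so some tariff is bought. After that, the algorithm stops at the latest when $t\ge\max_{a,j}e_{aj}$. There are at most $|T|$ purchases. For fixed $A$, each $s_a$ is a continuous piecewise linear function of $t$ with at most $2n$ breakpoints. The next event is therefore found by solving linear equations whose coefficients depend only on $A$ and the data. Hence the running time is polynomial in the sizes of the input and of $T$.

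Since $\min_{a\in A}e_{aj}$ never increases, the price $p_j$ rises with the clock until it reaches a *peak* $\alpha_j$, and it never rises again.

**Lemma 3.** *The solution found costs at most $\sum_{j\in D}r_j\alpha_j$.*

**Proof.** The total rise of $\sum_j r_jp_j$ during the run is $\sum_jr_j\alpha_j$. Buying $a$ replaces each $p_j$ by $\min\{p_j,e_{aj}\}$, and so lowers this sum by $s_a=f_a$. Let $x_a$ be the total demand that chooses $a$, and let $C$ be the transportation cost of the solution found. The final prices satisfy

$$\sum_{j\in D}r_j\alpha_j=\sum_{a\in A}f_a+\sum_{j\in D}r_jp_j=\sum_{a\in A}(f_a+b_ax_a)+C.$$

With sums taken over the tariffs bought at location $i$, the facility cost at $i$ is $v_i(\sum x_a)\le\sum v_i(x_a)\le\sum(f_a+b_ax_a)$. □

**Lemma 4.** *For every $i\in F$ and every nonempty $S\subseteq D$,*

$$\sum_{j\in S}r_j\alpha_j\le\kappa\,v_i(r(S))+2\sum_{j\in S}r_jc_{ij}.$$

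**Proof.** Put $d=r(S)$ and $C_S=\sum_{j\in S}r_jc_{ij}$. At all times $s_a\le f_a$ for every $a\in T$. Indeed, savings start at 0, purchases do not raise them, and a tariff whose saving equals $f_a$ halts the clock unless it is already bought, in which case its saving stays 0. For the tariff $a$ that Definition 2 provides for $i$ and $S$, we obtain, at all times,

$$\sum_{k\in S}r_kp_k\le s_a+\sum_{k\in S}r_ke_{ak}\le f_a+b_ad+C_S\le\kappa\,v_i(d)+C_S.\tag{1}$$

By the triangle inequality, $|e_{a'j}-e_{a'k}|\le c_{ij}+c_{ik}$ for every tariff $a'$. Hence also $|p_j-p_k|\le c_{ij}+c_{ik}$ at all times.

Let $p_k(t)$ be the price of $k$ when the clock first shows $t$, before any purchase at that time. Thus $p_k(t)=t$ for $t\le\alpha_k$. If $\alpha_j\le\alpha_k$, then

$$p_k(\alpha_j)=\alpha_j\qquad\text{and}\qquad p_j(\alpha_k)\ge p_k(\alpha_k)-c_{ij}-c_{ik}=\alpha_k-c_{ij}-c_{ik}.$$

Adding these gives

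$$(\alpha_j-c_{ij})+(\alpha_k-c_{ik})\le p_k(\alpha_j)+p_j(\alpha_k).\tag{2}$$

This inequality is symmetric in $j$ and $k$, so it holds for all pairs. Multiply it by $r_jr_k/2$, sum over $(j,k)\in S\times S$, and apply (1):

$$d\Big(\sum_{j\in S}r_j\alpha_j-C_S\Big)\le\sum_{j\in S}r_j\sum_{k\in S}r_kp_k(\alpha_j)\le d\,\big(\kappa\,v_i(d)+C_S\big).$$

Division by $d$ finishes the proof. □

Let $\mathcal S$ be any solution. Summing Lemma 4 over its nonempty sets $S_i$ and using Lemma 3, we see that the algorithm pays at most

$$\kappa\,cost_f(\mathcal S)+2\,cost_c(\mathcal S).\tag{3}$$

It remains to supply a cover.

### 3.1. A $2(1+\varepsilon)$-approximation algorithm

We use the lines of [6] and [2, Eq. (5)], on a geometric grid as in [7].

**Lemma 5.** *For every $\varepsilon>0$, a $(2+\varepsilon)$-cover can be computed in time polynomial in the input size and $1/\varepsilon$.*

**Proof.** By decreasing $\varepsilon$, we may assume that $1/\varepsilon$ is an integer. For $u>0$, monotonicity and subadditivity give

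$$v_i(x)\le\lceil x/u\rceil\,v_i(u)\le v_i(u)+\frac{v_i(u)}{u}\,x,$$

so the right-hand side defines a tariff at $i$. Take these tariffs for all $i\in F$ and all $u=r_j(1+\varepsilon)^k$, where $j\in D$ and $k\ge0$ is an integer with $(1+\varepsilon)^k\le n$. This gives $O(n\varepsilon^{-1}\log 2n)$ tariffs per location.

If $r_j$ is the largest demand in $S$, then $d=r(S)$ lies in $[r_j,nr_j]$. Hence one of the chosen $u$ satisfies $u\le d\le(1+\varepsilon)u$. At $d$, its tariff has the value $(1+d/u)\,v_i(u)\le(2+\varepsilon)\,v_i(d)$. □

**Theorem 6.** *For every $\varepsilon>0$, metric facility location with rational data and non-decreasing subadditive costs that can be evaluated in polynomial time has a $2(1+\varepsilon)$-approximation algorithm. Its running time is polynomial in the input size and $1/\varepsilon$.*

**Proof.** Run the algorithm on the cover of Lemma 5, and apply (3) to an optimal solution. □

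### 3.2. A 2-approximation algorithm

To remove $\varepsilon$, we lower the intercept of each line from $v_i(u)$ to $v_i(u/2)$ and find the points $u$ by binary search.

**Lemma 7.** *A 2-cover can be computed in polynomial time.*

**Proof.** After a change of the unit of demand, we may assume that all $r_j$ are integers. Let $K$ be the least integer with $2^K>r(D)$; it is polynomial in the input size. Fix a location $i$ and write $v=v_i$. We first show that, for every $u>0$,

$$v(x)\le \ell_u(x):=v(u/2)+\frac{v(u)}{u}\,x\qquad(x\ge0).\tag{4}$$

For $x\le u/2$ this follows from monotonicity. For $u/2<x\le u$, the bound $v(u)\le2v(u/2)$ gives

$$v(x)\le v(u)\le v(u/2)+v(u)/2\le\ell_u(x).$$

Adding $u$ to $x$ raises $v$ by at most $v(u)$ and raises $\ell_u$ by exactly $v(u)$. So (4) holds for all $x$, and $\ell_u$ defines a tariff.

For each $w\in\{1,2,4,\dots,2^{K-1}\}$ and each $k\in\{0,\dots,K\}$, find by binary search the largest integer $u\in[w,2w]$ with

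$$v(u)\le(1+2^{-k})\,v(w),\tag{5}$$

and put $\ell_u$ in $T$. Such an integer exists because $w$ satisfies (5).

Now let $d=r(S)$ for a nonempty $S\subseteq D$, and choose $w$ in the list with $w\le d<2w$. Since $v(d)\le2v(w)$, there is a largest $k\in\{0,\dots,K\}$ with $v(d)\le(1+2^{-k})v(w)$. The point $u$ chosen for $w$ and $k$ satisfies $d\le u\le 2w\le 2^K$, and so $v(u/2)\le v(w)\le v(d)$. There are three cases.

- If $k<K$, then (5) and the maximality of $k$ give
$$\ell_u(d)\le v(w)+v(u)\le2(1+2^{-k-1})\,v(w)<2v(d).$$
- If $k=K$ and $d<u$, then $d/u\le1-2^{-K}$ by integrality, and
$$\ell_u(d)\le v(w)+(1-2^{-K})(1+2^{-K})\,v(w)\le2v(d).$$
- If $k=K$ and $d=u$, then $\ell_u(d)=v(d/2)+v(d)\le2v(d)$.

Carrying out the construction at every location gives a 2-cover. □

**Theorem 8.** *Metric facility location with rational data and non-decreasing subadditive costs that can be evaluated in polynomial time has a 2-approximation algorithm.*

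**Proof.** Run the algorithm on the cover of Lemma 7, and apply (3) to an optimal solution. □

## 4. Conclusions

The theorem of Gabor and van Ommeren follows from an accounting identity (Lemma 3), a sum over pairs (Lemma 4) and a geometric grid (Lemma 5). A better choice of lines gives the guarantee 2 under the same assumptions.

No choice of tariffs gives $\kappa<2$ in general. Take $q+1$ unit demands and $v_i(x)=\lceil x/q\rceil$. Every tariff has $f_a+b_a(q+1)\ge2$, and hence $f_a+b_aq\ge2q/(q+1)$, whereas $v_i(q)=1$. This limits the method of covers, but it is not a hardness result for the problem.

## References

[1] V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, O. Svensson, A $(2+\varepsilon)$-approximation algorithm for metric $k$-median, arXiv:2503.10972, 2025.

[2] A.F. Gabor, J.C.W. van Ommeren, Approximation algorithms for facility location problems with a special class of subadditive cost functions, Theoret. Comput. Sci. 363 (2006) 289–300.

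[3] K. Jain, M. Mahdian, E. Markakis, A. Saberi, V.V. Vazirani, Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP, J. ACM 50 (6) (2003) 795–824.

[4] K. Jain, M. Mahdian, A. Saberi, A new greedy approach for facility location problems, in: Proc. 34th ACM Symp. on Theory of Computing, 2002, pp. 731–740.

[5] T.L. Magnanti, D. Stratila, Separable concave optimization approximately equals piecewise-linear optimization, arXiv:1201.3148, 2012.

[6] M. Mahdian, Y. Ye, J. Zhang, A 2-approximation algorithm for the soft-capacitated facility location problem, in: Proc. RANDOM-APPROX, 2003, pp. 129–140.

[7] J. Zhao, M. Xiao, Constant-factor approximations for capacitated-cable facility location with multiple cable types, arXiv:2612.12877, 2026.
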